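# Testing Heterogeneous Correlation in Graphs by Counting Motifs of Degree Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of correlation between two unlabeled Erdős–Rényi graphs $\mathcal G(n,p)$, with known $p\le 1/2$, when every vertex pair has its own unknown correlation coefficient, of either sign. Let $R$ be the matrix of these coefficients. We ask how large the maximum degree of the counted motifs must be. For $p=n^{-o(1)}$ and $\|R\|/n$ bounded away from one, we answer this exactly for tests that threshold a bounded degree polynomial in finitely many motif counts. Degree two never achieves arbitrarily small error. Degree three does if and only if the $K_{2,3}$-density of $R$ is bounded away from zero. Degree four, like every larger degree, does if and only if $\|R\|=\Omega(n)$. The positive results hold for all $p\ge n^{-1+\delta}$, where $\delta>0$ is constant, and give vanishing error in randomized polynomial time. In the same range, rooted motifs of degree four correctly match, in polynomial time and with high probability, every vertex at which the rooted four-cycle density of $R$ exceeds a given constant.

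## 1 Introduction

A basic question about any test of independence is which forms of dependence it can see. For random vectors, Pearson's coefficient misses positive and negative associations that cancel, while distance correlation and kernel tests are consistent against general alternatives [SRB07, GFT+07]. For unlabeled graphs, most efficient tests have been analyzed against one alternative, in which all edges have the same correlation. There are several reasons to allow more:

- Two social networks may agree closely on some groups of users and hardly at all on others.
- Two graphs may share only part of their vertices.
- Two types of relation may reinforce each other within groups and exclude each other across groups. The average correlation can then be zero.

We use the testing framework of [BCL+19], with edge-dependent correlations as in [SPT23]. Throughout, $0<p\le 1/2$ is known.

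**Definition 1** (Heterogeneously correlated Erdős–Rényi graphs). Let $R$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[-p/(1-p),1]$. Under $\mathcal P_R$, a uniform permutation $\pi$ of $[n]$ is drawn. Given $\pi$, the pairs
$$\big(\mathbf 1\{uv\in E(G_1)\},\ \mathbf 1\{\pi(u)\pi(v)\in E(G_2)\}\big),\qquad u<v,$$
are independent, with Bernoulli$(p)$ marginals and correlation $R_{uv}$.

The null hypothesis is $\mathcal P_0$, under which $G_1$ and $G_2$ are independent. The *error* of a test against $R$ is $\mathcal P_0(\text{reject})+\mathcal P_R(\text{accept})$.

Huang and Yang [HY25] treated the uniform case $R_{uv}\equiv\rho$. They showed that motifs of maximum degree three detect every constant $\rho>0$ when $p\ge n^{-1+\delta}$. In that model, raising the degree bound beyond three only changes how large the motifs must be. We ask whether the degree bound also determines *which correlations are visible*, and whether one fixed bound sees everything that motifs can see.

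### 1.1 Main Results

For a graph $M$, define
$$t(M,R)=\frac1{n^{|V(M)|}}\sum_{\varphi:V(M)\to[n]}\ \prod_{xy\in E(M)}R_{\varphi(x)\varphi(y)},\qquad \varrho(R)=\frac{\|R\|}{n},$$
where $\|\cdot\|$ is the spectral norm. Let $X_M$ and $Y_M$ be the normalized signed counts of $M$ in $G_1$ and $G_2$, defined in (1) below.

**Definition 2.** A *motif test* uses a finite family $\mathcal M$ of connected motifs that does not depend on $n$. It rejects when $P_n\big((X_M,Y_M)_{M\in\mathcal M}\big)\ge0$, where the $P_n$ are real polynomials of bounded degree with arbitrary coefficients. We say that *degree $d$ suffices* for a sequence $(R_n)$ if, for every $\epsilon>0$, some motif test whose motifs have maximum degree at most $d$ has limit superior of its error at most $\epsilon$.

**Theorem 1.** *Assume $p=n^{-o(1)}$ and $\limsup_n\varrho(R_n)<1$.*

1. *Degree two does not suffice.*
2. *Degree three suffices if and only if $\liminf_n t(K_{2,3},R_n)>0$.*
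3. *For every $d\ge4$, degree $d$ suffices if and only if $\liminf_n\varrho(R_n)>0$.*

The hierarchy therefore stops at four, and the last step is strict. Take $p=1/2$, split the vertices into two equal groups, and let the correlation be $1/2$ within the groups and $-1/2$ across them. Every motif test of maximum degree three has asymptotic error at least $0.92$, whereas degree four achieves arbitrarily small error. This gap requires negative correlations: if $R_n\ge0$, or if $p\to0$, the conditions in parts 2 and 3 are equivalent. Section 4 proves these statements.

The lower bounds allow the test to know $R_n$. The upper bounds do not need this knowledge, and they hold for much sparser graphs. For $\theta\in(0,1)$, let
$$\mathcal R_3(\theta)=\{R:t(K_{2,3},R)\ge\theta\},\qquad \mathcal R_4(\theta)=\{R:\varrho(R)\ge\theta\}.$$

**Theorem 2.** *Fix $\delta,\theta\in(0,1)$ and $d\in\{3,4\}$, and assume $p\ge n^{-1+\delta}$.*

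*(a) For every $\epsilon>0$, there is a motif test of maximum degree $d$, depending only on $(d,\delta,\theta,\epsilon)$, whose error is at most $\epsilon$ against all $R\in\mathcal R_d(\theta)$ for large $n$.*

*(b) There is a randomized test with running time $n^{C(\delta,\theta)}$ whose error is $O(1/n)$, uniformly over $\mathcal R_d(\theta)$. It counts motifs of maximum degree $d$ with $O(\log\log n)$ edges.*

The same motifs recover the correspondence. Let $\gamma_u(R)=(R^4)_{uu}/n^3$ be the density of four-cycles rooted at $u$.

**Theorem 3.** *Fix $\delta,\theta\in(0,1)$ and assume $p\ge n^{-1+\delta}$. There is a randomized algorithm with running time $n^{C(\delta,\theta)}$, based on rooted motifs of maximum degree four, that outputs a set $\widehat\Pi\subseteq[n]^2$. Uniformly over all $R$, with $\mathcal P_R$-probability $1-O(1/n)$,*
$$\{(u,\pi(u)):\gamma_u(R)\ge\theta\}\ \subseteq\ \widehat\Pi\ \subseteq\ \{(u,\pi(u)):u\in[n]\}.$$

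For example, if $R\ge0$ and every row sum is at least $\rho n$, then $\gamma_u\ge\rho^4$ for all $u$, so $\pi$ is recovered exactly. Exact recovery also holds in the two-group example, where $\gamma_u\to1/16$.

For $R_{uv}\equiv\rho$, Theorem 2 contains the main detection guarantee of [HY25], and Theorem 3 gives the polynomial-time matching guarantee of Ding and Li [DL23]. To our knowledge, earlier polynomial-time matching guarantees for arbitrary unknown edge-dependent correlations required every correlation to be $1-O(\log^{-2}n)$ [DFW25]. That work also allows unknown inhomogeneous edge probabilities, which we do not.

### 1.2 Test Statistics

Let $a_{uv}=(\mathbf 1\{uv\in E(G_1)\}-p)/\sqrt{p(1-p)}$, and define $b_{uv}$ from $G_2$ in the same way. Write $a^H=\prod_{e\in E(H)}a_e$. If $\mathcal C(M)$ is the set of copies of $M$ in $K_n$, set
$$X_M=|\mathcal C(M)|^{-1/2}\sum_{H\in\mathcal C(M)}a^H,\qquad Y_M=|\mathcal C(M)|^{-1/2}\sum_{H\in\mathcal C(M)}b^H. \tag{1}$$
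For a probability distribution $\nu$ on motifs, our statistic is
$$\mathcal T_\nu=\sum_M\nu(M)X_MY_M.$$
This is the statistic of [MWXY24, HY25] with different motifs and weights.

The correlation of $X_M$ and $Y_M$ is, up to $O(1/n)$, the density $t(M,R)$. For uniform correlation this is $\rho^{|E(M)|}$, and it only remains to find enough motifs. In general, $t(M,R)$ may vanish or be negative. For instance, if all row sums of $R$ are zero, it vanishes for every tree.

We choose $\nu$ so that $\sum_M\nu(M)t(M,R)$ is an even moment of a Gaussian random operator. For motifs of maximum degree four with $\mathsf e$ edges, this gives
$$\sum_M\nu(M)\,t(M,R)\ \ge\ \varrho(R)^{\mathsf e}\qquad\text{for every }R.$$
So, on average over our motifs, no correlation pattern is worse than uniform correlation of the same spectral norm.

### 1.3 Related Work

*Motif counting and polynomial-time algorithms.* Subgraph counts were introduced for this problem in [BCL+19]. Signed tree counts detect uniform correlation of either sign when $\rho^2$ exceeds Otter's constant [MWXY24], and rooted versions recover the matching [MWXY26]. Arbitrarily small constant correlation was reached for $p\ge n^{-1+\delta}$ by an iterative algorithm in [DL23]. It is remarked in [DDL25] that counting motifs of bounded treewidth should work for dense graphs. We take two ideas from [HY25]: inserting arbitrary matchings to obtain many motifs, and subdividing edges to keep them sparse. Inner products of rooted counts come from [MWXY26], and the use of color coding [AYZ95] follows [MWXY24].

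*Heterogeneous correlation.* Song, Priebe and Tang [SPT23] test $R=0$ when the vertex correspondence is known. They observe that independent random signs hide an arbitrarily large Frobenius norm, and they leave the spectral norm for future work. Information-theoretic thresholds for aligning partially correlated graphs are given in [HSY25].

*Homomorphism counts.* For exact counts in arbitrary graphs, each increase of the degree bound distinguishes more pairs of graphs [Rob22]. Theorem 1 shows that the corresponding hierarchy for correlation detection is finite. Our lower bound on the average of $t(M,R)$ resembles Sidorenko's inequality [Sid93], but it concerns signed kernels and holds on average over motifs. Joint normality of signed counts in a single random graph goes back to [Jan94].

### 1.4 Notation and Paper Organization

Motifs are simple graphs with at least one edge, taken up to isomorphism. Logarithms are natural. For $f:[n]\to\mathbb R$, write $\int f=\frac1n\sum_xf(x)$ and $\langle f,g\rangle=\int fg$. An operator $T$ has kernel $T(x,y)$ if $Tf(x)=\int T(x,\cdot)f$.

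Let $W$ be the operator with kernel $R$, with eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\psi_i$. Then $\max_i|\lambda_i|=\varrho(R)$ and $\sum_i\lambda_i^2\le1$. For $k\ge1$ the kernel $W^k(x,y)$ is bounded by one in absolute value. Moreover,
$$\gamma_u=W^4(u,u),\qquad t(K_{2,3},R)=\iint W^2(x,y)^3.$$

Section 2 treats general motif statistics. Section 3 constructs our motifs and proves Theorem 2. Section 4 proves Theorem 1, Section 5 proves Theorem 3, and Section 6 lists open questions. The moment computations are in the appendices.

## 2 General Motif Counting Statistic

We treat unrooted and rooted motifs together. A vertex is *free* if it is not the root, so all vertices of an unrooted motif are free. Isomorphisms of rooted motifs preserve the root.

For a rooted $M$, define $X_{M,u}$ and $Y_{M,w}$ as in (1), using the copies rooted at $u$ and at $w$ respectively. Set
$$\mathcal T_\nu(u,w)=\sum_M\nu(M)X_{M,u}Y_{M,w}.$$
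Let $t_u(M,R)$ be the density of $M$ with its root fixed at $u$. All these statistics are equivariant under relabeling. In the analysis we therefore condition on $\pi$ and take $\pi=\mathrm{id}$.

We have $\mathbb E[a^Hb^{H'}]=\mathbf 1\{H=H'\}\prod_{e\in E(H)}R_e$. Hence $\mathbb E[X_MY_M]$ is the average of the product defining $t(M,R)$ over injective maps only. If all motifs have $\mathsf v$ free vertices, then
$$\Big|\mathbb E\mathcal T_\nu-\sum_M\nu(M)t(M,R)\Big|,\quad \Big|\mathbb E\mathcal T_\nu(u,u)-\sum_M\nu(M)t_u(M,R)\Big|,\quad \big|\mathbb E\mathcal T_\nu(u,w)\big|\ \le\ \frac{2\mathsf v^2}{n}, \tag{2}$$
where $u\ne w$ in the last term. The first two bounds come from the proportion of non-injective maps. The last holds because only a fraction $\mathsf v/(n-1)$ of the copies rooted at $u$ contain $w$.

**Definition 3.** Let $c,\beta\in(0,1)$. Let $\nu$ be a distribution on motifs, all unrooted or all rooted, each with $\mathsf v$ free vertices and $\mathsf e$ edges. We call $\nu$ *$(c,\beta)$-admissible* if every $M$ in its support satisfies:

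1. $M$ is connected, and its free vertices induce a connected graph;
2. $p^{-|E(F)|}\le n^{(1-c)\mathsf v^*(F)}$ for every subgraph $F\subseteq M$, where $\mathsf v^*(F)$ counts the free vertices of $F$;
3. $\nu(M)\le(\beta/2)^{2\mathsf e}$.

These conditions adapt the admissibility conditions of [HY25]. None of them involves $R$.

### 2.1 Error Control via Higher Moments

**Proposition 1.** *Fix $c,\beta\in(0,1)$ and $C>0$. The following holds for all large $n$. Let $\nu$ be $(c,\beta)$-admissible with $\mathsf e\le C\log\log n$. Let $\mathcal T$ be $\mathcal T_\nu$ in the unrooted case, or any $\mathcal T_\nu(u,w)$ in the rooted case. For every $R$ and every even $q$ with $2\le q\le3\log n$,*
$$\mathcal P_R\big(|\mathcal T-\mathbb E\mathcal T|\ge\beta^{\mathsf e}/4\big)\le\big(2^{10}q^{5/2}\,2^{-\mathsf e}\big)^q.$$

The proof is in Appendix A.1.

### 2.2 Gaussian Limit of Motif Counts

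For a finite family $\mathcal M$ and $r=(r_M)_{M\in\mathcal M}$, let $\Gamma_r$ be the law of independent pairs of standard normal variables with correlations $r_M$.

**Proposition 2.** *Let $p=n^{-o(1)}$, and let $\mathcal M$ be a fixed finite family of connected unrooted motifs. If $t(M,R_n)\to r_M$ for all $M\in\mathcal M$, then $(X_M,Y_M)_{M\in\mathcal M}$ converges in distribution under $\mathcal P_{R_n}$ to $\Gamma_r$.*

The proof is in Appendix A.2.

## 3 Admissible Motifs of Degree Three and Four: Construction and Detection Guarantees

### 3.1 Construction of the Motif Family

Given $\delta,\theta\in(0,1)$, let $\beta=(\theta/4)^2$, and fix even integers
$$\ell\ge\max\{4,2/\delta\},\qquad N\ge6(4/\beta)^{12\ell}.$$
For $d\in\{3,4\}$ and $L\ge1$, put $m=NL$ and build a motif in three steps.

1. Take a cycle $x_0x_1\cdots x_mx_0$. Attach $d-2$ labeled half-edges to each of $x_1,\dots,x_m$.
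2. Split $x_1,\dots,x_m$ into $L$ consecutive blocks of size $N$. In each block, independently, join the half-edges by a uniform perfect matching. Loops and parallel edges are allowed. Let $\sigma$ denote the collection of these matchings.
3. Replace every edge by a path of length $\ell$.

The result $M_\sigma$ is a simple graph of maximum degree $d$. It has
$$\mathsf e=\ell(dm/2+1)\in[6m,3\ell m]$$
edges and at most $\mathsf e$ vertices. Let $\nu$ be the law of its isomorphism class, either unrooted or rooted at $x_0$.

**Lemma 1.** *If $p\ge n^{-1+\delta}$, then $\nu$ is $(\delta/2,\beta)$-admissible in both cases.*

Because the matchings stay inside blocks, the treewidth does not grow with $L$. This lets the motifs grow while the running time stays polynomial.

**Lemma 2.** *Let $L=\lceil\log\log n\rceil$. There is a randomized algorithm, using $n^{O(\ell N)}$ arithmetic operations, that computes estimates $\widehat{\mathcal T}$ of $\mathcal T_\nu$ and of all $\mathcal T_\nu(u,w)$. For large $n$ and every $R$, each estimate satisfies*
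$$\mathcal P_R\big(|\widehat{\mathcal T}-\mathcal T|\ge\beta^{\mathsf e}/8\big)\le n^{-3}.$$

Both lemmas are proved in Appendix B.

### 3.2 Signal Estimation via Gaussian Moments

**Proposition 3.** *For every symmetric $R$ with entries in $[-1,1]$:*

*(a) if $d=4$, then $\mathbb E_\sigma\,t(M_\sigma,R)\ge\varrho(R)^{\mathsf e}$;*

*(b) if $d=4$, then $\mathbb E_\sigma\,t_u(M_\sigma,R)\ge\gamma_u(R)^{\mathsf e}$ for every $u$;*

*(c) if $d=3$, then $\mathbb E_\sigma\,t(M_\sigma,R)\ge\big(t(K_{2,3},R)/4\big)^{2\mathsf e}$.*

*Proof.* **Gaussian representation.** Since $\ell$ is even, $\Sigma=W^\ell$ is positive semidefinite. Let $J=\Sigma^{1/2}$. Let $\xi=\sum_iZ_i\psi_i$ with independent standard normal $Z_i$, and put $g=J\xi$. Then $\mathbb E[g(x)g(y)]=\Sigma(x,y)$. Let $D$ be multiplication by $g^{d-2}$, and define
$$B=JDJ,\qquad S=\frac{\mathbb E[B^N]}{((d-2)N-1)!!}.$$
The operator $B$ is symmetric and $N$ is even, so $S$ is positive semidefinite.

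In $t_u(M_\sigma,R)$, average first over the subdivision vertices. Each path from Step 3 becomes a factor $\Sigma(y_i,y_j)$, where $y_i$ is the image of $x_i$. By Wick's formula, the sum over all matchings of one block of the product of the matched factors equals
$$\mathbb E\prod_{i\text{ in the block}}g(y_i)^{d-2}.$$
There are $((d-2)N-1)!!$ such matchings. Use an independent copy of $g$ for each block, and write $\Sigma=J^2$ for the cycle edges. This gives
$$\mathbb E_\sigma\,t_u(M_\sigma,R)=(JS^LJ)(u,u),\qquad \mathbb E_\sigma\,t(M_\sigma,R)=\operatorname{tr}(JS^LJ). \tag{3}$$

**A lower bound on $S$.** Let $f_0$ be a unit vector, $h=Jf_0$ and $Z=\langle\xi,f_0\rangle$. Then $Z$ is standard normal and $\mathbb E[g\mid Z]=Zh$. Jensen's inequality for the spectral measure of $B$ gives
$$\langle f_0,B^Nf_0\rangle\ge\langle f_0,Bf_0\rangle^N=\Big(\int h^2g^{d-2}\Big)^N.$$
Given $Z$, the conditional mean of $\int h^2g^{d-2}$ equals $Z\int h^3$ when $d=3$. It is at least $Z^2\int h^4\ge0$ when $d=4$. In both cases, conditional Jensen yields
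$$\mathbb E\langle f_0,B^Nf_0\rangle\ge\mathbb E\big[Z^{(d-2)N}\big]\Big(\int h^d\Big)^N.$$
The Gaussian moment is exactly the normalizing constant in $S$. Therefore $\langle f_0,Sf_0\rangle\ge(\int h^d)^N$.

Also $\langle f_0,S^Lf_0\rangle\ge\langle f_0,Sf_0\rangle^L$. Taking $f_0=Jf/\|Jf\|$, we obtain for every $f$ with $Jf\neq0$ that
$$\langle f,JS^LJf\rangle\ge\|Jf\|^{2-dm}\Big(\int(\Sigma f)^d\Big)^m. \tag{4}$$
Apply this to $f=n\mathbf 1_{\{u\}}$. Then $\|Jf\|^2=\Sigma(u,u)\le1$ and $\Sigma f=\Sigma(u,\cdot)$. Since $m$ is even,
$$\mathbb E_\sigma\,t_u(M_\sigma,R)\ge\Big(\int\Sigma(u,\cdot)^d\Big)^m. \tag{5}$$
If $Jf=0$, both sides of (5) vanish.

**Proof of (a).** Assume $\varrho=\varrho(R)>0$; otherwise there is nothing to prove. Let $f$ be a unit eigenfunction of $W$ whose eigenvalue has modulus $\varrho$. Then $\|Jf\|=\varrho^{\ell/2}$ and $\int(\Sigma f)^4\ge\varrho^{4\ell}$. The operator $JS^LJ$ is positive semidefinite, so (3) and (4) give
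$$\operatorname{tr}(JS^LJ)\ge\varrho^{\ell(1-2m)}\varrho^{4\ell m}=\varrho^{\mathsf e}.$$

**Proof of (b).** The weights $\lambda_i^2\psi_i(u)^2$ sum to $W^2(u,u)\le1$. Jensen's inequality therefore gives $W^{2\ell}(u,u)\ge\gamma_u^{\ell-1}\ge\gamma_u^\ell$. Hence
$$\int\Sigma(u,\cdot)^4\ge\Big(\int\Sigma(u,\cdot)^2\Big)^2=W^{2\ell}(u,u)^2\ge\gamma_u^{2\ell}.$$
Now use (5) and $2\ell m\le\mathsf e$.

**Proof of (c).** Averaging (5) over $u$ gives $\mathbb E_\sigma t(M_\sigma,R)\ge(\iint\Sigma^3)^m$, where the cube is pointwise. Put $T_{ijk}=\int\psi_i\psi_j\psi_k$. Then
$$\vartheta:=t(K_{2,3},R)=\sum_{i,j,k}(\lambda_i\lambda_j\lambda_k)^2T_{ijk}^2,\qquad \iint\Sigma^3=\sum_{i,j,k}(\lambda_i\lambda_j\lambda_k)^\ell\, T_{ijk}^2.$$
Let $Q(x,y)=\sum_{|\lambda_i|\le\vartheta/4}\lambda_i^2\psi_i(x)\psi_i(y)$. The terms of the first sum with $|\lambda_i|\le\vartheta/4$ add up to
$$\iint Q(x,y)\,W^2(x,y)^2\le\Big(\sum_{|\lambda_i|\le\vartheta/4}\lambda_i^4\Big)^{1/2}\le\frac\vartheta4.$$
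The same bound holds for $j$ and for $k$. So the terms in which all three eigenvalues exceed $\vartheta/4$ in modulus add up to at least $\vartheta/4$. It follows that
$$\iint\Sigma^3\ge(\vartheta/4)^{3(\ell-2)+1}\ge(\vartheta/4)^{3\ell}.$$
Since $3\ell m\le2\mathsf e$, this proves (c). ∎

The quantity $\int h^d$ explains why the hierarchy stops at four. A third moment can vanish on the whole range of $W$, but a fourth moment vanishes only at $h=0$.

### 3.3 Detection Guarantees

*Proof of Theorem 2.* Use the unrooted $\nu$ and the threshold $\tau=\beta^{\mathsf e}/2$. We take $L$ constant in (a) and $L=\lceil\log\log n\rceil$ in (b). In both cases $2\mathsf v^2/n\le\beta^{\mathsf e}/8$ for large $n$.

Under $\mathcal P_0$, the mean of $\mathcal T_\nu$ is zero. For $R\in\mathcal R_d(\theta)$, it is at least $\frac78\beta^{\mathsf e}$ by (2) and Proposition 3. By Lemma 1, Proposition 1 applies under both hypotheses.

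For (a), take $q=2$. The test that rejects when $\mathcal T_\nu\ge\tau$ has error at most $2^{26-2\mathsf e}$. This is at most $\epsilon$ for a large enough constant $L$.

For (b), take $q=2\lceil\log n\rceil$. Since $2^{-\mathsf e}\le2^{-6L}\le(\log n)^{-4}$, Proposition 1 bounds the deviation probability by $n^{-4}$ for large $n$. Combining this with Lemma 2 gives
$$\mathcal P_R\big(|\widehat{\mathcal T}-\mathbb E\mathcal T|\ge\tfrac38\beta^{\mathsf e}\big)\le2n^{-3}\qquad\text{for every }R. \tag{6}$$
Hence rejecting when $\widehat{\mathcal T}\ge\tau$ has error at most $4n^{-3}$. ∎

## 4 Limits of Motif Counting

**Lemma 3.** *Write $\varrho=\varrho(R)$.*

1. *Every motif satisfies $|t(M,R)|\le\varrho$.*
2. *For the path with $k$ edges, $|t(M,R)|\le\varrho^k$. For the cycle with $k$ edges, $|t(M,R)|\le\varrho^{k-2}$.*
3. *If $M$ has a vertex of degree exactly three, then $|t(M,R)|\le t(K_{2,3},R)^{1/2}$.*

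*Proof.* For part 1, fix the images of all vertices except the two ends of one edge. The remaining average has the form $\langle f,Wg\rangle$ with $|f|,|g|\le1$.

For part 2, the two densities are $\langle1,W^k1\rangle$ and $\sum_i\lambda_i^k$.

For part 3, average first over the vertex of degree three. This produces the function $F(y_1,y_2,y_3)=\frac1n\sum_xR_{xy_1}R_{xy_2}R_{xy_3}$, whose squared $L^2$ norm is $t(K_{2,3},R)$. All other factors are bounded by one, so Cauchy–Schwarz gives the claim. ∎

*Proof of Theorem 1.* The "if" statements follow from Theorem 2(a).

For the converses, fix $\bar\varrho<1$ with $\varrho(R_n)\le\bar\varrho$ for large $n$. In part 2, pass to a subsequence along which $t(K_{2,3},R_n)\to0$. In part 3, pass to one along which $\varrho(R_n)\to0$.

Consider any motif test. If $P_n\equiv0$ infinitely often, the error is one along those $n$. Otherwise, scale the coefficients of $P_n$ to have norm one. Along a further subsequence, $P_n$ converges to a nonzero polynomial $P$, and $t(M,R_n)\to r_M$ for every $M\in\mathcal M$.

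By Lemma 3, $|r_M|\le\bar\varrho<1$. Thus $\Gamma_r$ and $\Gamma_0$ have densities, and both give the set $\{P=0\}$ measure zero. By Proposition 2, the error converges to
$$\Gamma_0(P\ge0)+\Gamma_r(P<0)\ \ge\ 1-\mathrm{TV}(\Gamma_r,\Gamma_0). \tag{7}$$
The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12\exp(-\mathrm{KL})$; see [Tsy09]. Here $\mathrm{KL}(\Gamma_r\|\Gamma_0)=-\frac12\sum_M\log(1-r_M^2)$.

In part 3, Lemma 3 gives $r=0$, so the limiting error is one.

In part 1, every motif is a path or a cycle. In part 2, Lemma 3 gives $r_M=0$ unless $M$ is a path or a cycle. In both cases the limiting error is at least
$$\frac12\prod_{M\in\mathcal M}(1-r_M^2)^{1/2}\ \ge\ \frac12\prod_{k\ge1}(1-\bar\varrho^{2k})>0.$$
This bound does not depend on $\mathcal M$, so the degree in question does not suffice. ∎

**Nonnegative correlations.** If $R\ge0$, then $W^2(x,y)\ge0$, and
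$$t(K_{2,3},R)=\iint W^2(x,y)^3\ge\Big(\iint W^2(x,y)^2\Big)^{3/2}\ge\varrho(R)^6.$$
Also $t(K_{2,3},R)\le\varrho(R)$ by Lemma 3. So the conditions for degrees three and four are equivalent. They are also equivalent when $p\to0$, because deleting the negative entries of $R$ changes both quantities by $O(p)$.

**The two-group example.** Let $p=1/2$, $0<\rho<1$, and $R_{uv}=\rho s_us_v$ for $u\ne v$, where $s\in\{\pm1\}^n$ is balanced. Then $\varrho(R)\to\rho$. The density $t(M,R)$ tends to $\rho^{|E(M)|}$ if all degrees of $M$ are even, and to zero otherwise.

Among connected motifs of maximum degree three, only cycles have all degrees even. For $\rho=1/2$ this gives
$$\mathrm{KL}(\Gamma_r\|\Gamma_0)\le-\frac12\sum_{k\ge3}\log(1-4^{-k})<0.011.$$
The argument leading to (7) applies along every subsequence. Pinsker's inequality then bounds the asymptotic error below by $0.92$.

**Remark 1** (Large motifs). In this example, increasing the size of the motifs does not increase the signal-to-noise ratio beyond a constant. Draw $s$ uniformly from $\{\pm1\}^n$, and let $\mathbb E_1$ denote expectation under the resulting alternative, averaged over both $s$ and $\pi$. Let $F$ be any linear combination of products $a^Hb^{H'}$, where $H$ and $H'$ have maximum degree at most three and arbitrary size. Then
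$$(\mathbb E_1F-\mathbb E_0F)^2\le\Big(\prod_{k\ge3}(1-\rho^{2k})^{-1}-1\Big)\operatorname{Var}_0F.$$
Indeed, these products are orthonormal under $\mathcal P_0$. Their means under $\mathbb E_1$ vanish unless $H\cong H'$ is a disjoint union of cycles, in which case they equal $\rho^{|E(H)|}/|\mathcal C(H)|$. Summing the squares and applying Cauchy–Schwarz gives the bound.

## 5 Extension to Recovery via Rooted Motifs

*Proof of Theorem 3.* Take $d=4$, $L=\lceil\log\log n\rceil$ and the rooted $\nu$. Using Lemma 2, output
$$\widehat\Pi=\{(u,w):\widehat{\mathcal T}_\nu(u,w)\ge\beta^{\mathsf e}/2\}.$$
As before, take $\pi=\mathrm{id}$. The derivation of (6) applies to each of the $n^2$ rooted statistics. So with probability at least $1-2/n$, every estimate is within less than $\frac38\beta^{\mathsf e}$ of the corresponding mean $\mathbb E\mathcal T_\nu(u,w)$.

If $u\ne w$, this mean is at most $\beta^{\mathsf e}/8$ by (2), so $(u,w)\notin\widehat\Pi$. If $u=w$ and $\gamma_u\ge\theta$, the mean is at least $\frac78\beta^{\mathsf e}$ by (2) and Proposition 3(b), so $(u,u)\in\widehat\Pi$. ∎

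**Remark 2.** On average, the vertices with small $\gamma_u$ carry little signal for any rooted motif. Let $U=\{u:\gamma_u<\theta\}$. For every connected rooted $M$,
$$\frac1n\sum_{u\in U}|t_u(M,R)|\le\theta^{1/4}.$$
To see this, fix all vertices except the root and one of its neighbors. This bounds the left side by $\|\mathbf 1_UW\|$. Finally, $\|\mathbf 1_UW\|^4=\|\mathbf 1_UW^2\mathbf 1_U\|^2\le\int\mathbf 1_U\gamma\le\theta$.

## 6 Discussions and Future Directions

When correlations vary across edges, the degree bound of a motif test determines which alternatives it can detect. Our findings are as follows.

- *The role of the degree.* In the setting of Theorem 1, degree three is governed by the $K_{2,3}$-density of $R$, and every larger degree is governed by its spectral norm.
- *One statistic for all correlation patterns.* For $p\ge n^{-1+\delta}$, a single weighting of degree-four motifs detects every $R$ with $\|R\|\ge\theta n$. Its rooted version matches every vertex with $\gamma_u\ge\theta$.

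Our lower bounds concern motif tests, not all polynomial-time algorithms. Several questions remain.

- *Optimal size.* Our motifs have $\theta^{-O(1/\delta)}$ edges per block, with a large constant in the exponent. For $p=1/2$ and uniform correlation $\theta$, $O(\theta^{-4})$ edges suffice at degree four [HY25]. Is this enough for all of $\mathcal R_4(\theta)$?
- *Sparser graphs.* When $np=n^{o(1)}$, which functional of $R$ replaces Otter's threshold?
- *Unknown marginals.* Our counts are centered at the known value $p$. It would be useful to allow unknown inhomogeneous edge probabilities together with signed correlations.

## Appendix A Proof of Propositions

Both proofs use an estimate on overlapping copies. Fix motifs $M_1,\dots,M_k$ satisfying Conditions 1 and 2 of Definition 3. Suppose that $M_r$ has $v_r\le\mathsf v$ free vertices.

In the rooted case, all motifs have the same numbers of vertices and edges, and each has a prescribed root position. Let $U$ be the set of these positions, and assume $|U|\le2$. In the unrooted case, let $U=\emptyset$.

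Each normalized count of $M_r$ is $\alpha_r$ times a sum over injections $\varphi_r:V(M_r)\to[n]$ that respect the root position. Here
$$\alpha_r=\big(\operatorname{aut}(M_r)\cdot\#\{\text{such injections}\}\big)^{-1/2}.$$
For a tuple $(\varphi_1,\dots,\varphi_k)$, let $H_r=\varphi_r(M_r)$. Let $\mu_e$ be the number of copies containing the edge $e$. Let $\mu_x$ be the number of copies containing $x$ as a free vertex.

Call the tuple *covering* if $\mu_e\ge2$ for every edge of $\bigcup_rH_r$. In that case $\mu_x\ge2$ for every used vertex $x\notin U$. Define the *excess* and the *weight* of a covering tuple by
$$\Delta=\sum_{x\notin U:\ \mu_x>0}(\mu_x-2)+\sum_{x\in U}\mu_x,\qquad \mathrm{wt}=\prod_r\alpha_r\prod_{e:\ \mu_e>0}p^{1-\mu_e/2}.$$
The variables $a_e,b_e$ have unit variance and are bounded by $p^{-1/2}$ in absolute value. Hence
$$|\mathbb E[a_e^ib_e^j]|\le p^{1-(i+j)/2}\qquad\text{for }i+j\ge2. \tag{8}$$
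An index $r$ is *clean* if every free vertex $x$ of $H_r$ lies outside $U$ and has $\mu_x=2$.

**Lemma 4.** *(i) In a covering tuple, at most $3\Delta$ indices are not clean. Every clean index $r$ has a clean twin $r'\ne r$ with $H_{r'}=H_r$ and the same root position. No third copy contains any of their free vertices.*

*(ii) Suppose $2\mathsf v^2\le n$ and $\zeta:=(k\mathsf v+2)^{3\mathsf v}n^{-c/2}\le1/2$. For every $j\ge0$, the covering tuples with $\Delta\ge j$ have total weight at most $2(2k)^k\zeta^j$.*

The proof is in Appendix B.3.

### A.1 Proof of Proposition 1

Let $\eta=(\beta/2)^{2\mathsf e}$ and $k=2q$. Since $\mathsf v=O(\log\log n)$ and $q=O(\log n)$, we have $\zeta=n^{-c/2+o(1)}$ and $\eta=n^{-o(1)}$. So for large $n$, we have $2\mathsf v^2\le n$ and $\zeta\le\eta^{3/2}\le1/2$.

Omit root positions from the notation, and draw $M_1,\dots,M_q$ independently from $\nu$. Then
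$$\mathbb E(\mathcal T-\mathbb E\mathcal T)^q=\mathbb E_{M_1,\dots,M_q}\ \mathbb E\prod_{r=1}^q\big(X_{M_r}Y_{M_r}-\mathbb E[X_{M_r}Y_{M_r}]\big). \tag{9}$$
Fix the motifs, and expand the inner expectation over $2q$ injections with images $H_r,H_r'$. Apart from the factors $\alpha$, each term is $\mathbb E\prod_r(\chi_r-\mathbb E\chi_r)$, where $\chi_r=a^{H_r}b^{H'_r}$.

Expand this product into $2^q$ summands. We have $|\mathbb E\chi_r|\le1$, and $\mathbb E\chi_r=0$ unless $H_r=H'_r$. So every summand vanishes unless the tuple is covering. For a covering tuple, (8) bounds each summand by $\prod_ep^{1-\mu_e/2}$. Thus a covering tuple contributes at most $2^q\,\mathrm{wt}$ in absolute value.

Call $r$ *unique* if $M_r$ is isomorphic to no other $M_{r'}$. Suppose that $r$ is unique and the copy $H_r$ is clean. Its twin must then be $H_r'$, and these two copies share no edge with the others. Hence $\chi_r$ is independent of the other factors, and the term is zero.

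Consequently, if $s$ indices are unique, every nonzero term has at least $s$ copies that are not clean, and so $\Delta\ge s/3$. By Lemma 4, the inner expectation in (9) is at most
$$2^{q+1}(4q)^{2q}\zeta^{s/3}\le2^{q+1}(4q)^{2q}\eta^{s/2}$$
in absolute value.

If exactly $s$ indices are unique, then at least $j=\lceil(q-s)/2\rceil\le q/2$ indices repeat an earlier motif. Given the earlier motifs, each index does so with probability at most $q\eta$, by Condition 3. The probability of exactly $s$ unique indices is therefore at most
$$2^q(q\eta)^j\le2^qq^{q/2}\eta^{(q-s)/2}.$$
Summing over $0\le s\le q$ and using $2(q+1)\le4^q$, we get
$$\mathbb E(\mathcal T-\mathbb E\mathcal T)^q\le\big(2^8q^{5/2}\sqrt\eta\big)^q.$$
Since $\sqrt\eta=2^{-\mathsf e}\beta^{\mathsf e}$, Markov's inequality completes the proof. ∎

### A.2 Proof of Proposition 2

Since $p=n^{-o(1)}$, every fixed motif satisfies Condition 2 with $c=1/2$ for large $n$. Let $V_1,\dots,V_k$ be chosen from the variables $X_M,Y_M$, with repetition allowed. Expand $\mathbb E[V_1\cdots V_k]$ over tuples of injections.

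Only covering tuples contribute. By (8) and Lemma 4(ii), those with $\Delta\ge1$ contribute $o(1)$ in total. If $\Delta=0$, the indices split into pairs of twins, and different pairs occupy disjoint vertex sets. The expectation then factors over the pairs.

Fix a pairing in which paired indices have the same motif. Its contribution is an average of products bounded by one. Dropping the disjointness requirement changes this average by $O(1/n)$. Pairings that match different motifs contribute nothing, and the corresponding covariances are zero. Therefore
$$\mathbb E[V_1\cdots V_k]=\sum_{\text{pairings}}\ \prod_{\{r,r'\}}\mathbb E[V_rV_{r'}]+o(1).$$
Each count has variance one, and $\mathbb E[X_MY_M]\to r_M$ by (2). So all joint moments converge to those of $\Gamma_r$. A Gaussian law is determined by its moments, which proves the proposition. ∎

## Appendix B Proof of Lemmas

### B.1 Proof of Lemma 1

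Condition 1 holds because deleting $x_0$ leaves the path through $x_1,\dots,x_m$, to which all remaining vertices are connected.

For Condition 2, consider one of the paths of length $\ell$ from Step 3. If $F$ contains all its edges, then $F$ contains its $\ell-1$ interior vertices. Otherwise, $F$ contains at least as many of its interior vertices as of its edges. Interior vertices are free, so $|E(F)|\le\frac{\ell}{\ell-1}\mathsf v^*(F)$. Since $\delta\ell\ge2$, we have $(1-\delta)\frac\ell{\ell-1}\le1-\delta/2$, and Condition 2 follows.

For Condition 3, fix $M$ and count the $\sigma$ for which there is an isomorphism $\phi:M_\sigma\to M$. There are at most $2\mathsf e$ choices for $\phi(x_0)$ and for the image of the first edge toward $x_1$. These determine $\phi(x_1)$.

At $x_i$, there are at most $(d-1)!\le6$ ways to assign the forward edge and the $d-2$ labeled half-edges to the remaining edges at $\phi(x_i)$. This assignment determines the image of the next cycle vertex. All these choices together determine $\sigma$, because two half-edges are matched exactly when their images are the two ends of one subdivided path of $M$.

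So at most $2\mathsf e\cdot6^m\le4^{\mathsf e}$ choices of $\sigma$ give $M$, in both the rooted and the unrooted case. The total number of choices of $\sigma$ is
$$\big(((d-2)N-1)!!\big)^L\ge\big((N/2)!\big)^L\ge(N/6)^{m/2}\ge(4/\beta)^{6\ell m}\ge(4/\beta)^{2\mathsf e}.$$
Hence $\nu(M)\le4^{\mathsf e}(\beta/4)^{2\mathsf e}=(\beta/2)^{2\mathsf e}$. ∎

### B.2 Proof of Lemma 2

There are $(\log n)^{O(1)}$ choices of $\sigma$, and each motif has $k=O(\log\log n)$ vertices. Their automorphism numbers can be found by exhaustive search in time $n^{o(1)}$. It suffices to estimate each normalized count $X$.

Color $[n]$ independently and uniformly with $k$ colors. A copy of the motif receives distinct colors with probability $\kappa=k!/k^k=n^{-o(1)}$. Let $\widetilde X$ be $\kappa^{-1}$ times the part of $X$ coming from such copies. Given the graph, $\widetilde X$ has mean $X$. The monomials $a^H$ are orthonormal, so $\mathbb E\widetilde X^2=\kappa^{-1}$.

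Let $\widehat X$ be the average of $\widetilde X$ over $n^8$ independent colorings. Then $\mathbb E(\widehat X-X)^2\le n^{-8+o(1)}$. Define $\widehat Y$ in the same way, and substitute these estimates into $\mathcal T$. Cauchy–Schwarz gives $\mathbb E|\widehat{\mathcal T}-\mathcal T|\le n^{-4+o(1)}$. Since $\beta^{\mathsf e}=n^{-o(1)}$, Markov's inequality gives the stated probability bound.

It remains to compute $\widetilde X$. We use inclusion–exclusion over colors, as in [AFS12]. The weighted sum over maps whose images have distinct colors equals
$$\sum_{I\subseteq[k]}(-1)^{k-|I|}\hom(M_\sigma,a[I]).$$
Here $a[I]$ is the matrix $a$, with zero diagonal, restricted to vertices whose color lies in $I$. The symbol $\hom$ denotes the weighted sum over all maps, with the root fixed in the rooted case.

The vertices $x_0,x_N,x_{2N},\dots,x_{LN}$ cut $M_\sigma$ into $L+1$ pieces arranged in a cycle, each with $O(\ell N)$ vertices. Summing over the interior of a piece gives a matrix of size at most $n\times n$, computable in time $n^{O(\ell N)}$. Each homomorphism sum is the trace, or a diagonal entry, of the product of these matrices. Since $2^k=n^{o(1)}$, the total time is $n^{O(\ell N)}$. ∎

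### B.3 Proof of Lemma 4

**(i)** A copy that is not clean has a free vertex in $U$, or a free vertex $x\notin U$ with $\mu_x\ge3$. In the second case $\mu_x\le3(\mu_x-2)$. So there are at most $3\Delta$ such copies.

Let $r$ be clean. Each free vertex $x$ of $H_r$ lies in exactly one other copy. Because the tuple is covering, that copy contains every edge of $H_r$ at $x$. The free vertices induce a connected graph, so the other copy is the same $H_{r'}$ for all $x$. Every edge has a free endpoint, and hence $H_r\subseteq H_{r'}$.

In the rooted case the two copies have the same size, so they are equal. The free vertices of $H_r$ are free in $H_{r'}$, so the roots agree as well.

In the unrooted case, every edge of $H_{r'}$ at a vertex of $H_r$ lies in a second copy, which can only be $H_r$. Connectivity of $H_{r'}$ then gives $H_{r'}=H_r$.

In both cases the twins have the same free vertices, each with $\mu_x=2$. So $r'$ is clean, and no third copy contains any of these vertices.

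**(ii)** Group the covering tuples into *patterns*, meaning orbits under the permutations of $[n]$ that fix $U$ pointwise. A pattern of excess $\Delta$ uses $(\sum_rv_r-\Delta)/2$ vertices outside $U$. It therefore contains at most $n^{(\sum_rv_r-\Delta)/2}$ tuples. Also, $2\mathsf v^2\le n$ implies
$$\alpha_r\le\sqrt2\,\operatorname{aut}(M_r)^{-1/2}n^{-v_r/2}.$$

Let $F_r\subseteq M_r$ be formed by the edges whose images lie both in an earlier copy and in a later copy. Then
$$\sum_r|E(F_r)|=\sum_{e:\ \mu_e>0}(\mu_e-2).$$
A free vertex of $F_r$ is mapped either into $U$, or to a vertex outside $U$ for which $r$ is neither the first nor the last copy. Hence $\sum_r\mathsf v^*(F_r)\le\Delta$. By Condition 2,
$$\prod_{e:\ \mu_e>0}p^{1-\mu_e/2}=\prod_rp^{-|E(F_r)|/2}\le n^{(1-c)\Delta/2}.$$
Thus each pattern of excess $\Delta$ has total weight at most
$$2^{k/2}n^{-c\Delta/2}\prod_r\operatorname{aut}(M_r)^{-1/2}.$$

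By (i), a pattern is determined by three pieces of data:

- Which indices are clean, and their twins. There are at most $k^k$ choices.
- An isomorphism for each pair of twins. There are $\operatorname{aut}(M_r)$ choices, which cancel the two factors $\operatorname{aut}(M_r)^{-1/2}$ of that pair.
- The coincidences among the at most $3\Delta\mathsf v$ free vertices of the other copies, and between these vertices and $U$. There are at most $(k\mathsf v+2)^{3\Delta\mathsf v}$ choices.

The tuples of excess $\Delta$ therefore have total weight at most $(2k)^k\zeta^\Delta$. Summing over $\Delta\ge j$ proves the claim. ∎
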